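# The Capacity of the Quantized Hopfield Memory Under a Few Noisy Reads

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A Hopfield memory of $n$ neurons stores $m$ random binary vectors. Each entry of its outer-product matrix is passed through a fixed odd quantizer, or any odd function of bounded variation. McEliece, Posner, Rodemich, and Venkatesh announced that this multiplies the capacity $n/(2\log n)$ by the efficiency $\eta<1$ of the quantizer on the Gaussian channel, and suspected that a short memory of past inputs would not alter their capacities. We show that such a memory raises the factor to $\eta/(1-\eta)$. A clocked, randomized, three-step rule for binary neurons achieves exact recall up to that load. A strong converse holds for every decoder, local or not, that applies the matrix to $k$ adaptively chosen vectors in $[-1,1]^n$ and reads the normalized results in Gaussian noise of variance $\varepsilon\le1$, provided $k(1/\varepsilon+\log\log n)=o(\log n)$. For these decoders we also find the exact exponent of the number of wrong bits at any fixed multiple of capacity. Hard-limited connections give the factor $2/(\pi-2)=1.75$ in place of $2/\pi$. For fine optimal quantizers, each added bit of precision multiplies the capacity by about four.**

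## I. Introduction

A Hopfield memory [2] recalls a stored vector by repeatedly multiplying a probe by a connection matrix and taking signs. McEliece, Posner, Rodemich, and Venkatesh [1] identified $n/(2\log n)$ as the number of random vectors that the outer-product matrix can hold, if most of them are to be recalled without error. The convergence theory was developed further by Komlós and Paturi [3] and Burshtein [4].

Two variations discussed in [1] are our subject. The first, in Section X there, is quantization of the connections. The capacity is stated, without a rigorous proof, to fall by the same factor $\eta$ as that of a wideband Gaussian channel with a quantized output. This is $2/\pi$ for two levels and $0.81$ for three, so little seems to be gained from more levels. The second, in Section III there, lets a neuron act, possibly at random, on its last few inputs. The authors suspected that this would leave their results unchanged.

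We find how much can be gained when the two variations are combined. The capacity becomes

$$\frac{\eta}{1-\eta}\cdot\frac{n}{2\log n}.\tag{1.1}$$

Three clocked synchronous steps attain (1.1). No procedure exceeds it if it sees the matrix only through a small number of slightly noisy steps, in the sense of Section III below. In particular, one-bit connections used in this way hold more than unquantized connections do under the usual dynamics.

Several ingredients have precedents. Sompolinsky [5] argued by methods of statistical physics that a nonlinear synapse behaves like a linear one with static noise. Mazza [6] gave rigorous lower bounds on the capacity of nonlinear networks under the usual dynamics. The splitting of a quantizer into a linear part and an uncorrelated distortion goes back to Bussgang [7], and it governs the spectra of kernel random matrices [8], [9]. The idea of cancelling crosstalk by a second pass through the matrix is due to Morita [10] and to Yanai and Amari [11]. The latter obtained a capacity of order $n/\sqrt{\log n}$ for unquantized connections. Our rule is a binary, dithered form of that idea.

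The main work lies in showing that the distortion cannot be cancelled as well. It is a deterministic function of the stored vectors, so its treatment as noise needs proof. The lower bounds we know for matrix-vector algorithms, such as [12] and [13], concern matrices with independent noise entries and errors of constant size. Gaussian approximations for nonlinear random features, such as [14], concern typical fluctuations. Here the entries are dependent, the probes are adaptive, and the deciding events have probability near $1/n$. We handle this by removing neurons from the network, in the spirit of the cavity method [15], and paying for each removal with a likelihood ratio.

Sections II and III define the matrix and the recall procedures, and Section IV gives numerical examples. Section V explains (1.1) heuristically. Section VI collects known tools. Section VII proves that a single neuron sees a Gaussian channel, even far into the tails. The theorem is stated and proved in Section VIII, and Section IX lists what remains open.

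## II. The Quantized Outer Product Matrix

Let $\Xi$ be an $n\times m$ matrix of independent fair signs. Its columns are the *fundamental memories*, and its row $\xi_i$ belongs to neuron $i$. The connections are

$$T_{ij}=f\!\left(\frac{\xi_i\cdot\xi_j}{\sqrt m}\right)\quad(i\ne j),\qquad T_{ii}=0.\tag{2.1}$$

The function $f:\mathbb R\to\mathbb R$ is fixed and has bounded variation. We assume $f(-t)=-f(t)$ for all but finitely many $t$, which allows any convention at the thresholds of a quantizer. With $Z$ standard normal, put

$$a=E\,Zf(Z),\qquad \sigma^2=Ef(Z)^2-a^2,\qquad \eta=\frac{a^2}{a^2+\sigma^2},\qquad J=\frac{a^2}{\sigma^2}=\frac{\eta}{1-\eta}.$$

We assume $a>0$. Since $f$ is bounded, $\sigma>0$.

Let $a_m$ be defined like $a$, with $Z$ replaced by a normalized sum of $m$ fair signs. Then $a_m\to a$. The *signal amplitude* is

$$A=a_m\sqrt{n/m}.$$

The memory to be recalled is the first column, denoted by $x$. We write $\xi_i=(x_i,y_i)$ and let $Y$ be the matrix with rows $y_i$. The *probe* is obtained by reversing each component of $x$ independently with a fixed probability $\rho$, where $0<\rho<1/2$.

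By symmetry, recall of $x$ with probability tending to 1 implies recall of all but a vanishing fraction of the memories. This is the notion of capacity that leads to $n/(2\log n)$ in [1]. Logarithms are natural.

## III. Recall with a Memory of Past Inputs

A *read* applies a vector $z_t\in[-1,1]^n$ to the connections and returns

$$h_t=n^{-1/2}\,Tz_t+\sqrt\varepsilon\,\nu_t ,\tag{3.1}$$

where the $\nu_t$ are independent standard normal vectors and $0<\varepsilon\le1$. In these units the interference in the ordinary dynamics has variance of order 1.

A *decoder* receives the probe, makes $k$ reads, and outputs $\hat x\in\{\pm1\}^n$. Each $z_t$, and the output, may be any randomized measurable function of everything seen so far. Both $k$ and $\varepsilon$ may depend on $n$, subject throughout to

$$k\left(\frac1\varepsilon+\log\log n\right)=o(\log n).\tag{3.2}$$

For instance, one may take $k\approx(\log n)^{1/2}$ and $\varepsilon=(\log n)^{-1/3}$. Some limit on precision is needed for the number of reads to mean anything. One noiseless read with rapidly decreasing components would reveal every entry of a quantized matrix.

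The decoder that attains capacity is local, and its neurons are binary.

*The three-step rule:* Let $z_1$ be the probe and let $\Delta=\sqrt A$. Let $d$ have independent components uniform on $[-1,1]$. Put

$$z_2=\operatorname{sgn}h_1,\qquad z_3=\operatorname{sgn}(h_2-Az_2+\Delta d),\qquad \hat x=\operatorname{sgn}\Big(h_2-\frac{\Delta}{A}h_3\Big).\tag{3.3}$$

Each new state of a neuron is a randomized function of its own last two inputs. The rule needs a common three-phase clock. Its answer is the state after the third step, which need not be a fixed point of the ordinary dynamics.

We analyze (3.3) with $\varepsilon\to0$ and $\varepsilon\log n\to\infty$. In a noiseless network the neurons can add this small noise themselves. If the hardware has a fixed noise level, they can reach the same regime by repeating each read a slowly growing number of times and averaging, which still respects (3.2).

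## IV. Examples

For the hard limiter, $a^2=2/\pi$ and $\sigma^2=1-2/\pi$. Hence $J=2/(\pi-2)$.

In general $1-\eta=\min_cE(Z-cf(Z))^2$. Among quantizers with $q$ levels, $J$ is therefore largest for the one of least mean square error $D_q$, which is odd, and then $J=1/D_q-1$. The tables of Max [16] give the following multiples of $n/(2\log n)$.

| Levels $q$ | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Factor $\eta$ announced in [1] | 0.64 | 0.81 | 0.88 | 0.97 | 0.99 |
| Factor $J$ proved here | 1.75 | 4.26 | 7.5 | 28 | 104 |

Since $D_q\sim(\sqrt3\,\pi/2)q^{-2}$ [17], the best factor is asymptotic to $2q^2/(\sqrt3\,\pi)$. Here $q$ is held fixed while $n\to\infty$, and is then allowed to grow.

## V. A Heuristic Derivation

This section is motivation only. After one ordinary step, $z_2$ is very close to $x$. The next reading is then roughly

$$h_2\approx Ax+r+w,\qquad r=\frac An\,YY^{T}x .$$

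The *crosstalk* $r$ comes from the other memories, and its components have variance $a^2$. The *distortion* $w$ comes from the nonlinear part of $f$, and its components have variance $\sigma^2$. Taking signs gives an error probability near $\exp(-A^2/2(a^2+\sigma^2))$. Setting this equal to $1/n$ gives the factor $\eta$.

The two disturbances lie in different places. The crosstalk is in the span of the memories, on which $n^{-1/2}T$ acts nearly as multiplication by $A$. The distortion is almost orthogonal to this span. In (3.3), $\Delta z_3$ is a one-bit representation of $r+w$, so $(\Delta/A)h_3$ is close to $r$. After the subtraction only $w$ remains. The error probability becomes $\exp(-A^2/2\sigma^2)$, which gives the factor $J$.

Now suppose that the distortions in row $i$ of $T$ were independent Gaussian variables. Even an observer who knew every other stored bit would then see $x_i$ through a Gaussian channel with signal-to-noise ratio $A^2/\sigma^2$. This suggests the converse. We must prove that a decoder obeying (3.2) cannot exploit the difference between this picture and the truth.

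## VI. Preliminaries

We use three known results.

*Lemma A (Bonami; see [18, ch. 9]):* A real polynomial $P$ of degree at most $d$ in independent fair signs satisfies $\|P\|_s\le(s-1)^{d/2}\|P\|_2$ for $s\ge2$.

*Lemma B (Hoeffding [19]):* If the $X_j$ are independent and $|X_j|\le c_j$, then $\sum X_j$ differs from its mean by at least $t$ with probability at most $2\exp(-t^2/(2\sum c_j^2))$.

*Lemma C ([20, Th. 5.39]):* There are absolute constants $C,c>0$ with the following property. An $N\times m$ matrix $X$ of independent fair signs satisfies $\big|\|Xv\|-\sqrt N\big|\le C\sqrt m+t$ for all unit vectors $v$, with probability at least $1-2e^{-ct^2}$.

From now on $\ell=\log n$ and $m\ge n/\ell^2$. The notation $\tilde O$ hides fixed powers of $\ell$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. All estimates are uniform over decoders. By (3.2), for large $n$ and $k\ge1$,

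$$k+1\le\ell,\qquad 1/\varepsilon\le\ell,\qquad \ell^{O(k)}=n^{o(1)}.\tag{6.1}$$

Let $\zeta$ be uniform on $\{\pm1\}^m$, and define

$$g=m^{-1/2}\sum_\mu\zeta_\mu,\qquad \pi=\prod_\mu\zeta_\mu,\qquad F=f(g).$$

The identity $\sum_{j\le t}(-1)^j\binom mj=(-1)^t\binom{m-1}t$ and summation by parts give

$$|E\,\pi\,\psi(g)|\le Cm^{-1/2}\times(\text{total variation of }\psi).\tag{6.2}$$

The orthogonal projection of $F$ on the span of $1,g,\pi$ has the form

$$L=a_mg+\frac{a'+a''\pi}{\sqrt m}.$$

Here $a''=O(1)$ by (6.2). Also $a'=O(1)$, because $f$ is odd off a finite set and each value of $g$ has probability $O(m^{-1/2})$. The parity term has to be kept, since it can be as strong as an additional stored memory.

Define the distortion by

$$W=(F-L)\,1\{|g|\le\ell\},\qquad \sigma_m^2=EW^2\to\sigma^2 .$$

Then $|W|\le C\ell$ and $EW^4=O(1)$. The inner products of $W$ with $1$, $g$, and $\pi$ are negligible.

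Products of sign vectors will be taken componentwise. Put $W_{ij}=W(\xi_i\xi_j)$ for $i\ne j$, and $W_{ii}=0$. Outside an event of negligible probability,

$$T_{ij}=L(\xi_i\xi_j)+W_{ij}\quad\text{for all }i\ne j.\tag{6.3}$$

## VII. The Main Lemmas

For a complex function $G$ on the cube, let $K_G(\zeta')=E\,G(\zeta)\overline{G(\zeta\zeta')}$. Write $\|\cdot\|_*$ for the $L^{s_0}$ norm, where $s_0=\lceil\ell^{24}\rceil$.

*Lemma 1:* We have $\|K_F\|_*=\tilde O(n^{-1/2})$ and $\|K_W\|_*=\tilde O(n^{-3/2})$. If $u\in\mathbb C$ and $u'\in\mathbb R$ have modulus at most $\ell^5n^{-1/2}$, and

$$G=\Big(\frac{e^{uW}}{Ee^{uW}}-1\Big)e^{\mathrm iu'L},$$

then $\|K_G\|_*=\tilde O(n^{-5/2})$.

*Proof:* Let $H$ be a symmetric function on the cube, and let $w_d(H)$ be the squared norm of its Fourier component of degree $d$. Then $K_H=\sum_dw_d(H)Q_d$, where $Q_d$ is the average of all products of $d$ distinct coordinates. Hence

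$$\|K_H\|_*\le[H]^2:=\sum_dw_d(H)\|Q_d\|_* .$$

The quantity $[H]$ is a seminorm bounded by $\|H\|_2$.

We have $|Q_d|=|Q_{m-d}|\le1$ and $\|Q_d\|_2^2=\binom md^{-1}$. For $1\le d\le\sqrt m$, Lemma A gives $\|Q_d\|_*\le(s_0d/m)^{d/2}$, which decreases with $d$ in this range. For $\sqrt m<d\le m/2$, the bound $\|Q_d\|_*\le\binom md^{-1/s_0}\le2^{-d/s_0}$ is negligible. Thus

$$\|Q_d\|_*=\begin{cases}\tilde O(n^{-1/2}),&1\le d\le m-1,\\ \tilde O(n^{-3/2}),&3\le d\le m-3.\end{cases}$$

Since $w_0(F)$ and $w_m(F)$ are $O(1/m)$, the first claim follows.

The symmetric functions of pure degree $2$, $m-2$, and $m-1$ are the multiples of $g^2-1$, $\pi(g^2-1)$, and $\pi g$. Each of $Wg$, $W(g^2-1)$, $W^2$, and $WL$ is uniformly within $\tilde O(m^{-1/2})$ of a function of $g$ with total variation $\tilde O(1)$. By (6.2), their inner products with $\pi$ are $\tilde O(n^{-1/2})$.

It follows that $w_{m-1}(W)$ and $w_{m-2}(W)$ are $\tilde O(1/n)$. The same holds for $w_2(W)$, because $f$ is odd off a finite set. The weights $w_0(W)$, $w_1(W)$, and $w_m(W)$ are negligible. Therefore $[W]^2=\tilde O(n^{-3/2})$.

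Finally, Taylor expansion gives

$$G=uW+\tfrac12u^2(W^2-\sigma_m^2)+\mathrm iuu'WL+R,\qquad\|R\|_2=\tilde O(n^{-3/2}).$$

Both $W^2-\sigma_m^2$ and $WL$ have negligible mean and $w_m=\tilde O(1/n)$. Their squared seminorms are therefore $\tilde O(n^{-1/2})$. Adding the four terms gives $[G]^2=\tilde O(n^{-5/2})$. ∎

In the rest of this section the memory may have any number $N\le n$ of neurons, with the normalization $n^{-1/2}$ kept in (3.1). The decoder may even be handed the vector $z_0=x$, from which it can generate a probe for itself.

A *test row* $\xi=(\beta,y)$ is a further uniform vector in $\{\pm1\}^m$, independent of the memory and the reads. For $0\le s,t\le k$, set

$$U_t=n^{-1/2}\sum_jz_{tj}W(\xi\xi_j),\qquad V_t=n^{-1/2}\sum_jz_{tj}L(\xi\xi_j),\qquad\Gamma_{st}=\frac{z_s\cdot z_t}n .$$

Outside a negligible event, $U_t+V_t$ is the noiseless input that a neuron with row $\xi$ would receive. Expanding $L$ gives

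$$V_t=\beta A\Gamma_{0t}+v_t\cdot y+v_t'+v_t''\pi(\xi),\qquad v_t=\frac An\sum_jz_{tj}y_j,\tag{7.1}$$

where $v_t'$ and $v_t''$ are $O(\ell)$ and do not depend on $\xi$. If $\|\Xi\|=O(\sqrt n+\sqrt m)$, then also $\|v_t\|=O(\ell)$.

We begin with a crude tail bound.

*Lemma 2:* Let $z\in[-1,1]^N$ be random, with $(z,\Xi)$ independent of $\xi$. For $0\le t\le\ell^{12}$,

$$\Pr\Big\{\Big|\sum_jz_jW(\xi\xi_j)\Big|>t\sqrt n\Big\}\le3e^{-ct^2/\ell^2}.$$

*Proof:* Let $2p\le s_0$. The moment of order $2p$ is at most the sum, over $(j_1,\dots,j_{2p})$, of $E_\Xi\big|E_\xi\prod_lW(\xi\xi_{j_l})\big|$.

Suppose that $s$ indices occur exactly once. Square the inner expectation, write the square with two independent test rows $\xi,\xi'$, and average over $\Xi$ first. Each index occurring once contributes $K_W(\xi\xi')$. By Lemma 1 the mean square is at most $(C\ell)^{4p}n^{-s}$, so the term is at most $(C\ell)^{2p}n^{-s/2}$.

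There are at most $\binom ndd^{2p}\le e^dn^dd^{2p-d}$ tuples with $d$ distinct indices, and each has $s\ge2(d-p)$. Whether $d\le p$ or $d>p$, we get $n^{d-s/2}d^{2p-d}\le(2pn)^p$. The moment is therefore at most $(C\ell^2pn)^p$. Apply Markov's inequality with $p$ the integer part of a small multiple of $t^2/\ell^2$. ∎

The next two lemmas use the read noise to remove neurons. Let $P$ be the joint law of the rows, the decoder's initial data and random choices, and the readings. Let $P_i$ be the corresponding law when neuron $i$ is *silenced*. This means that the term $T_{ji}z_{ti}$ is omitted from every reading at $j\ne i$, while the readings at $i$ are formed as before.

*Lemma 3:* For any function $H$ with values in $[0,1]$,

$$EH\le n^{o(1)}E_iH+\text{negligible},\qquad E_iH\le n^{o(1)}EH+\text{negligible}.$$

*Proof:* Given the rows and the past, silencing shifts the mean of a read by a vector of squared length at most $\|f\|_\infty^2$. Put $v=k\|f\|_\infty^2/\varepsilon=o(\ell)$. Under either law, the logarithm of its likelihood ratio to the other is at most $v/2$ plus a martingale with conditionally Gaussian increments of total variance at most $v$. This martingale exceeds $v^{1/4}\ell^{3/4}=o(\ell)$ with probability at most $\exp(-\frac12\ell\sqrt{\ell/v})$, which is negligible. ∎

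Let $\mathcal G$ be the event on which the following hold, with $C$ a large constant:

a) $\|\Xi\|\le C(\sqrt n+\sqrt m)$;

b) distinct columns of $T$ have inner product at most $n^{3/4}$ in absolute value;

c) $|(Tz_t)_j|\le\ell^3\sqrt n$ for every $j$ and every read $t$.

For a set $S$ of neurons, define a law $P^S$ in which $S$ is *removed*. The rows have their usual law. The components of $z_0$ in $S$ are replaced by fresh fair signs. Readings in $S$ are independent $N(0,\ell^6)$ variables, and readings outside $S$ omit all terms coming from $S$. Under $P^S$, the rows in $S$ are independent of the other rows and of everything the decoder sees, taken together.

*Lemma 4:* If $1\le s=|S|\le s_0$, then every $H\ge0$ satisfies

$$E[H1_{\mathcal G}]\le n^{o(1)s}\,(E^SH^2)^{1/2},\tag{7.2}$$

with $o(1)$ independent of $s$. The complement of $\mathcal G$ has negligible probability.

*Proof:* By the Cauchy–Schwarz inequality, it suffices to bound $E^S[(dP/dP^S)^21_{\mathcal G}]$. Fix the rows and the decoder's random choices, and integrate the reads from last to first.

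By b), the shift of one read outside $S$ has squared length at most $s\|f\|_\infty^2+s^2n^{-1/4}\le Cs$. It contributes a factor at most $e^{Cs/\varepsilon}$. A reading in $S$ has mean $\mu$ with $|\mu|\le\ell^3$, by c). It contributes

$$\frac{\ell^6}{\sqrt{\varepsilon(2\ell^6-\varepsilon)}}\exp\frac{\mu^2}{2\ell^6-\varepsilon}\le\frac{e\ell^3}{\sqrt\varepsilon}.$$

The vector $z_0$ contributes $2^s$. By (3.2) the product of all these factors is $n^{o(1)s}$, which proves (7.2).

Condition a) follows from Lemma C. Given $\xi_j$ and $\xi_{j'}$, the inner product in b) is a sum of independent bounded terms with mean $K_F(\xi_j\xi_{j'})$. By Lemma 1 this mean exceeds $n^{-1/3}$ in absolute value with negligible probability. Lemma B now gives b).

Suppose that a) and b) hold, and that c) first fails at read $t$, at neuron $j$. Apply (7.2) with $S=\{j\}$ to the decoder stopped after $t-1$ reads. Under $P^S$, the row $\xi_j$ is a test row for $z_t$. The linear part of its input exceeds $\ell^3/2$ with negligible probability, by (7.1) and Lemma B. So does the distortion, by Lemma 2. Summing over $t$ and $j$ finishes the proof. ∎

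We now come to the central estimate. Let $\mathcal E$ be the event that $\max_t|U_t|\le\ell^{12}$. By Lemma 2,

$$\Pr(\mathcal E^c)\le e^{-c\ell^{22}}.\tag{7.3}$$

Write $E_\beta$ for expectation over the test row alone, given that its first component is $\beta$.

*Lemma 5:* Let $\omega\in\mathbb C^{k+1}$ and $\theta\in\mathbb R^{k+1}$ be deterministic, with components of modulus at most $\ell^4$. For $\beta=\pm1$ and large $n$,

$$E\Big[1_{\mathcal G}\,\Big|E_\beta\big[1_{\mathcal E}\,e^{\omega\cdot U-\sigma_m^2\omega^T\Gamma\omega/2}\,e^{\mathrm i\theta\cdot V}\big]-E_\beta\,e^{\mathrm i\theta\cdot V}\Big|\Big]\le n^{-1/5}.$$

*Proof:* Put $u_j=n^{-1/2}\sum_t\omega_tz_{tj}$ and $u_j'=n^{-1/2}\sum_t\theta_tz_{tj}$. Both have modulus at most $\ell^5n^{-1/2}$. Let $M(u)=Ee^{uW}$ and

$$G_j=\frac{e^{u_jW(\xi\xi_j)}}{M(u_j)}-1=u_jW(\xi\xi_j)+O(\ell^{12}/n).$$

Since $\log M(u_j)=\sigma_m^2u_j^2/2+\tilde O(n^{-3/2})$,

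$$e^{\omega\cdot U-\sigma_m^2\omega^T\Gamma\omega/2}=\big(1+\tilde O(n^{-1/2})\big)\prod_j(1+G_j).$$

The first factor on the right does not depend on $\xi$, so it is enough to treat the product. Expand it as $\sum_SG_S$, where $G_S=\prod_{j\in S}G_j$.

We first discard the sets larger than $s_1=\lceil\ell^{18}\rceil$. On $\mathcal E$ we have $|\sum G_j|=O(\ell^{17})$ and $\sum|G_j|^2=O(\ell^{12})$. The inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ shows that $|\prod_j(1+\lambda G_j)|\le e^{s_1/2}$ on the circle $|\lambda|=e$. Cauchy's estimate then gives

$$\Big|\sum_{|S|>s_1}G_S\Big|\le e^{-s_1/2}\quad\text{on }\mathcal E.$$

The remaining sum is always at most $(n+1)^{s_1}=e^{O(\ell^{19})}$ in modulus. By (7.3), removing $1_{\mathcal E}$ from it causes a negligible expected error.

The empty set gives the main term. For $1\le s=|S|\le s_1$, write

$$H_S:=E_\beta[G_Se^{\mathrm i\theta\cdot V}]=E_\xi\Big[\chi(\xi)\prod_{j\in S}\tilde G_j(\xi\xi_j)\Big].$$

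Here $\tilde G_j$ is the function of Lemma 1 with parameters $u_j,u'_j$, and

$$\chi(\xi)=2\cdot1\{\text{first component of }\xi\text{ is }\beta\}\,\exp\Big(\mathrm i\sum_{j\notin S}u_j'L(\xi\xi_j)\Big).$$

Under $P^S$, the rows in $S$ are independent of $\chi$ and of all the parameters. Use two test rows, average over the rows in $S$, and apply Hölder's inequality and Lemma 1:

$$E^S|H_S|^2\le4\,E^SE_{\xi,\xi'}\prod_{j\in S}|K_{\tilde G_j}(\xi\xi')|\le n^{(-5/2+o(1))s}.$$

By (7.2), $E[1_{\mathcal G}|H_S|]\le n^{(-5/4+o(1))s}$. There are at most $n^s$ sets of size $s$. The nonempty sets therefore contribute at most $n^{-1/4+o(1)}$ in all. ∎

One consequence is a tail bound with the correct constant. Let $\lambda\in[-1,1]^{k+1}$ be deterministic, and let $t,v>0$ satisfy $t/v\le\ell^3$. Take $\theta=0$ and $\omega=\pm t\lambda/(\sigma_m^2v)$ in Lemma 5. Markov's inequality gives

$$\Pr\{|\lambda\cdot U|\ge t,\ \lambda^T\Gamma\lambda\le v\}\le4\exp\Big(-\frac{t^2}{2\sigma_m^2v}\Big)+\text{negligible}.\tag{7.4}$$

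For the converse we need the joint density of the readings at the test neuron, restricted to a rare value of $U_0$. Let $\phi$ be the $N(0,\varepsilon)$ density, and let $\kappa(s)=e^{-\ell^2s^2/2}$. For fixed $h\in\mathbb R^k$, define

$$\Psi(\beta,\tau)=E_\beta\Big[1_{\mathcal E}\,\kappa(U_0-\tau)\prod_{t=1}^k\phi(h_t-U_t-V_t)\Big].$$

Its counterpart on a Gaussian channel is

$$\Psi^\circ(\beta,\tau)=E^\circ\Big[\kappa(U_0^\circ-\tau)\prod_{t=1}^k\phi(h_t-U_t^\circ-\beta A\Gamma_{0t}-V_t^\circ)\Big].$$

Here $U^\circ\sim N(0,\sigma_m^2\Gamma)$ and $V^\circ_t=v_t\cdot y+v_t'+v_t''\pi^\circ$, where $\pi^\circ$ is a fair sign. The expectation $E^\circ$ is over independent $U^\circ$, $y$, and $\pi^\circ$. The law of $V^\circ$ does not involve $\beta$.

*Lemma 6:* Uniformly in $h$ and in $|\tau|\le\ell$,

$$E\big[1_{\mathcal G}|\Psi(\beta,\tau)-\Psi^\circ(\beta,\tau)|\big]\le n^{-1/5+o(1)}e^{-\tau^2/2\sigma_m^2}.$$

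*Proof:* Put $\lambda=\tau/\sigma_m^2$. Let $\vartheta\sim N(0,\ell^2)$ and $\theta_1,\dots,\theta_k\sim N(0,1/\varepsilon)$ be independent, and put $\theta_0=0$. The Gaussian Fourier formula gives

$$\kappa(s)=e^{\lambda^2/2\ell^2}E_\vartheta\big[e^{\mathrm i\lambda\vartheta/\ell^2}e^{(\lambda+\mathrm i\vartheta)s}\big],\qquad\phi(s)=\phi(0)\,E_{\theta_t}e^{-\mathrm i\theta_ts}.$$

Set $\omega=(\lambda+\mathrm i\vartheta,\mathrm i\theta_1,\dots,\mathrm i\theta_k)$. Then $|\Psi-\Psi^\circ|$ is at most $n^{o(1)}e^{-\lambda\tau}$ times the average over $(\vartheta,\theta)$ of

$$\Big|E_\beta\big[1_{\mathcal E}e^{\omega\cdot U+\mathrm i\theta\cdot V}\big]-e^{\sigma_m^2\omega^T\Gamma\omega/2}\,E^\circ e^{\mathrm i\sum_t\theta_t(\beta A\Gamma_{0t}+V_t^\circ)}\Big|.\tag{7.5}$$

Since $\Gamma$ is positive semidefinite and $\Gamma_{00}\le1$, we have $|e^{\sigma_m^2\omega^T\Gamma\omega/2}|\le e^{\sigma_m^2\lambda^2/2}$.

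For any frequencies, the expectation of (7.5) on $\mathcal G$ is at most $3e^{\sigma_m^2\lambda^2/2}$. This follows from Lemma 5 with $\omega=(\lambda,0,\dots,0)$ and $\theta=0$. We may thus ignore the negligible set where some frequency exceeds $\ell^3$ in modulus.

For the other frequencies, consider replacing $\pi(\xi)$ by $\pi^\circ$ in (7.1). This changes $E_\beta e^{\mathrm i\theta\cdot V}$ by at most $\prod_\mu|\sin\bar v_\mu|$, where $\bar v=\sum_t\theta_tv_t$. On $\mathcal G$ we have $\|\bar v\|=\tilde O(1)$. The product is then at most $(\|\bar v\|^2/(m-1))^{(m-1)/2}$, which is negligible.

Lemma 5 now bounds the expectation of (7.5) on $\mathcal G$ by $2n^{-1/5}e^{\sigma_m^2\lambda^2/2}$. Finally, $\sigma_m^2\lambda^2/2-\lambda\tau=-\tau^2/2\sigma_m^2$. ∎

## VIII. The Capacity Theorem

*Theorem:* Fix $f$ and $\rho$ as in Section II, and fix $\gamma,\delta>0$. Let $X$ be the number of components in which $\hat x$ differs from $x$.

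1) Suppose that $n/(\log n)^2\le m\le\gamma n/(2\log n)$, that $\varepsilon\to0$, and that $\varepsilon\log n\to\infty$. Then the three-step rule (3.3) satisfies

$$\Pr\{X\le n^{1-J/\gamma+\delta}\}\to1.$$

In particular, if $\gamma<J$, it recalls $x$ exactly with probability tending to 1.

2) Suppose that $m\ge\gamma n/(2\log n)$ with $\gamma>J$. Then every decoder obeying (3.2) satisfies

$$\Pr\{X\le n^{1-J/\gamma-\delta}\}\to0.$$

In particular, its probability of exact recall tends to 0.

*Proof of 1):* Here $a_m\sqrt{2\ell/\gamma}\le A=O(\ell)$ and $m=o(n)$. Writing $\pi_j=\pi(\xi_j)$, we have from (6.3)

$$\frac{(Tz)_i}{\sqrt n}=\frac An\sum_{j\ne i}z_j\Big(x_ix_j+y_i\cdot y_j+\frac{a'+a''\pi_i\pi_j}{a_m}\Big)+\frac{(Wz)_i}{\sqrt n}.\tag{8.1}$$

By Lemma C, the matrix defined by the first term has norm $O(A)$. Such estimates, and the norm estimates below, are meant in probability.

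The rule is local. Under $P_i$, therefore, the other $n-1$ neurons run a decoder of their own, for which $\xi_i$ is a test row. This lets us combine Lemma 3 with (7.4).

*The first read.* Given $\xi_i$, the terms $x_iT_{ij}z_{1j}$ for $j\ne i$ are independent and bounded, with mean $(1-2\rho)a_m/\sqrt m$. Lemma B and the Gaussian tail of the noise give $\Pr\{z_{2i}\ne x_i\}\le Ce^{-cA^2}$. Hence, for some $c'>0$,

$$\|z_2-x\|=O(n^{1/2-c'}).\tag{8.2}$$

*The second read.* Define

$$e=h_2-Az_2,\qquad r=\frac AnYY^Tx,\qquad w=n^{-1/2}Wx.$$

Apply Lemma 3 and (7.4) to the combination $z_2-z_0$, with $t=\ell^{-1/2}$ and $v=\ell^{-3}$. Together with (8.2), this shows that all components of $n^{-1/2}W(z_2-x)$ are at most $\ell^{-1/2}$ in modulus, with probability tending to 1.

The sums $\sum x_j$ and $\sum\pi_jx_j$ are $O(\sqrt n)$. Also $Am/n\to0$ and $\varepsilon\to0$. So (8.1) and (8.2) give

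$$\|e-r-w\|=o(\sqrt n).$$

The components of $r$ and $w$ have bounded fourth moments. Indeed, up to a term $o(1)$, $r_i$ is a normalized sum of independent signs. Given $\xi_i$, $w_i$ is a normalized sum of independent variables with negligible mean and bounded fourth moment.

Let $\bar e$ be $e$ with each component clipped to $[-\Delta,\Delta]$. Clipping is a contraction and $\Delta\to\infty$, so

$$\|\bar e-r-w\|=o(\sqrt n).\tag{8.3}$$

*Cancellation of the crosstalk.* Given the rows and the first two reads, the components of $\Delta z_3$ are independent, with means $\bar e_j$ and variances at most $\Delta^2$. Thus

$$\|Y^T(\Delta z_3-\bar e)\|=O(\Delta\sqrt{nm})=O(n\Delta/A)=o(n).$$

Lemma C gives $\|Y^TY/n-I\|=o(1)$. Since $A\|Y^Tx\|=O(n)$, it follows that

$$\|Y^Tr-AY^Tx\|=o(n).$$

Next, $(Y^Tw)_\mu=n^{-1/2}\sum_{j\ne l}y_{j\mu}W_{jl}x_l$. Each summand has negligible conditional mean given either of its two rows. So $E(Y^Tw)_\mu^2=O(n)$, and

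$$\|Y^Tw\|=O(\sqrt{nm})=o(n).$$

Put $\bar z=z_2-(\Delta/A)z_3$. The last three displays, with (8.2), (8.3), and $\|Y\|=O(\sqrt n)$, give

$$\frac An\|Y^T\bar z\|=o(1),\qquad\|\bar z-x\|=o(\sqrt n).\tag{8.4}$$

*The final decision.* By (8.4), there is a sequence $\epsilon_n\to0$ such that, with probability tending to 1, the following event $\mathcal H_i$ holds for every $i$. All sums are over $j\ne i$:

$$\Big|\sum x_j\bar z_j-n\Big|+\Big|\sum\bar z_j^2-n\Big|+\Big|\sum\bar z_j\Big|+\Big|\sum\pi_j\bar z_j\Big|\le\epsilon_nn,\qquad\frac An\Big\|\sum\bar z_jy_j\Big\|\le\epsilon_n.$$

Neuron $i$ takes the sign of $n^{-1/2}(T\bar z)_i$ plus Gaussian noise of variance at most $2\varepsilon$. Under $P_i$, the quantities defining $\mathcal H_i$ are independent of $\xi_i$.

On $\mathcal H_i$, Lemma B shows that the crosstalk term of (8.1) is at most $\sqrt{\epsilon_n\ell}=o(A)$, except with negligible probability. The noise is $o(A)$ in the same sense. The constant and parity terms are $o(A)$, and the signal is $(1+o(1))Ax_i$. An error therefore requires

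$$n^{-1/2}|(W\bar z)_i|\ge(1-o(1))\,a\sqrt{2\ell/\gamma}.$$

By (7.4), with $v=1+\epsilon_n$, this occurs together with $\mathcal H_i$ with $P_i$-probability at most $n^{-J/\gamma+o(1)}$. Lemma 3 gives the same bound for $P(\hat x_i\ne x_i,\ \mathcal H_i)$. Summing over $i$ and using Markov's inequality proves 1).

*Proof of 2):* Put $\alpha=1-J/\gamma>0$. We may assume $\delta<\min(\alpha,1/5)$. Set

$$M=n^{\alpha-\delta},\qquad b=a_m\sqrt{2\ell/\gamma}\ge A,\qquad\text{so that}\quad e^{-b^2/2\sigma_m^2}=n^{\alpha-1+o(1)}.$$

With $w=n^{-1/2}Wx$ as before, let $\kappa_i=\kappa(x_iw_i+b)$. This weight picks out neurons whose distortion is large enough to cancel the signal. We show that there are many such neurons, and that a decoder which gets them right must pay with errors elsewhere.

*Many neurons have large distortion.* Fix a set $I$ of $\lceil n^{1-\delta/4}\rceil$ neurons. For $i\in I$, let $w_i'$ be the part of $w_i$ that comes from neurons outside $I$. Given the rows outside $I$, the variables $\kappa(x_iw_i'+b)$ are independent and lie in $[0,1]$.

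Apply Lemma 6 with $k=0$ to the memory outside $I$. A Gaussian integral gives $\Psi^\circ(\beta,-\beta b)=n^{\alpha-1+o(1)}$. By Markov's inequality, with probability tending to 1 the conditional mean of our variables is at least $n^{\alpha-1-o(1)}$. By Chebyshev's inequality their sum is then at least $n^{\alpha-\delta/4-o(1)}$.

Lemma B gives $|w_i-w_i'|\le n^{-\delta/10}$ for all $i\in I$, outside a negligible event. Such a shift changes $\kappa(s)$ by a factor $1+o(1)$ when $|s|\le1$, and $\kappa(s)$ is negligible when $|s|>1$. Therefore

$$\Pr\Big\{\sum_i\kappa_i\ge n^{\alpha-\delta/2}\Big\}\to1.\tag{8.5}$$

*Reversal of one stored bit.* We claim that for every $i$,

$$E\big[\kappa_i1\{X\le M,\ \hat x_i=x_i\}\big]\le n^{o(1)}\Pr\{X\le M+1,\ \hat x_i\ne x_i\}+n^{\alpha-6/5+o(1)}.\tag{8.6}$$

By Lemma 3 it suffices to prove this under $P_i$. Condition on the $i$th bit of the probe. Either value of $x_i$ then has probability at least $\rho$.

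Fix $\beta=\pm1$. Let $\Omega$ be the event that $\hat x_i=\beta$ and that $\hat x$ has at most $M$ errors outside $i$. It is enough to show

$$E_i[\kappa_i1_\Omega\mid x_i=\beta]\le n^{o(1)}P_i(\Omega\mid x_i=-\beta)+n^{\alpha-6/5+o(1)}.\tag{8.7}$$

Let $h\in\mathbb R^k$ now denote the readings at neuron $i$. If these are prescribed in advance, the decoder becomes a decoder for the other $n-1$ neurons. Write $E^h$ for expectation over that smaller experiment. It determines $\Omega$, and $\xi_i$ is a test row for it. By the chain rule for densities, $P_i$ is recovered by weighting this experiment with

$$\prod_{t=1}^k\phi\big(h_t-n^{-1/2}(Tz_t)_i\big)\,dh .$$

By Lemmas 3 and 4 we may restrict $h$ to the box $B=[-2\ell^3,2\ell^3]^k$ at negligible cost. By (6.1), the volume of $B$ and the maximum of the weight are at most $n^{o(1)}$. Any event that is uniformly negligible in the smaller experiment thus stays negligible after integration over $B$. This applies to the failure of $\mathcal G$, of $\mathcal E$, and of (6.3). Up to negligible terms, we obtain

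$$E_i[\kappa_i1_\Omega\mid x_i=\beta]\le\int_BE^h\big[1_{\Omega\cap\mathcal G}\Psi(\beta,-\beta b)\big]\,dh,\tag{8.8}$$

and, for any $\tau$,

$$\int_BE^h\big[1_{\Omega\cap\mathcal G}\Psi(-\beta,\tau)\big]\,dh\le P_i(\Omega\mid x_i=-\beta).\tag{8.9}$$

We compare the two integrands on the Gaussian channel. Here $\Gamma_{00}=(n-1)/n$. Choose

$$\tau=-\beta b+2\beta A\Gamma_{00},\qquad\Lambda=\exp\Big(-\frac{2A(b-A\Gamma_{00})}{\sigma_m^2}\Big)\le1 .$$

Translating $U_t^\circ$ by $2\beta A\Gamma_{0t}$, for $0\le t\le k$, turns the integrand of $\Psi^\circ(-\beta,\tau)$ into that of $\Psi^\circ(\beta,-\beta b)$. The density of the translated Gaussian law with respect to the original one is

$$\exp\frac{2\beta AU_0^\circ-2A^2\Gamma_{00}}{\sigma_m^2}=\Lambda\exp\frac{2\beta A(U_0^\circ-\tau)}{\sigma_m^2}.$$

This formula holds also when $\Gamma$ is singular. Since $A=O(\sqrt\ell)$, the last exponential is $n^{o(1)}$ when $|U_0^\circ-\tau|\le1$. Elsewhere its product with $\kappa(U_0^\circ-\tau)$ is negligible. Hence

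$$\Psi^\circ(\beta,-\beta b)\le n^{o(1)}\Lambda\,\Psi^\circ(-\beta,\tau)+\text{negligible}.\tag{8.10}$$

Now start from (8.8). Replace $\Psi$ by $\Psi^\circ$ using Lemma 6, apply (8.10), return to $\Psi$ using Lemma 6, and finish with (8.9). The two replacements cost at most

$$n^{-1/5+o(1)}\big(e^{-b^2/2\sigma_m^2}+\Lambda e^{-\tau^2/2\sigma_m^2}\big).$$

The second term in parentheses is at most the first, because $b^2-\tau^2=4A\Gamma_{00}(b-A\Gamma_{00})$ and $\Gamma_{00}\le1$. This proves (8.7), and hence (8.6).

*Summation.* Sum (8.6) over $i$. The probabilities on the right add up to at most $M+1$. When $X\le M$, the wrongly recalled neurons carry total weight at most $M$. Thus

$$E\Big[1\{X\le M\}\Big(\sum_i\kappa_i-M\Big)_+\Big]\le n^{\alpha-\delta+o(1)}+n^{\alpha-1/5+o(1)}.$$

Together with (8.5), this gives $\Pr\{X\le M\}\le n^{-\delta/2+o(1)}+o(1)$. The theorem is proved. ∎

## IX. Summary and Open Problems

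For a fixed odd nonlinearity of bounded variation with $a>0$, and for synchronous noisy reads obeying (3.2), we have shown the following.

1) The capacity for exact recall of almost all memories is $\frac{\eta}{1-\eta}\cdot\frac n{2\log n}$, for every probe error rate $0<\rho<1/2$. Three steps of a local binary rule attain it when the noise tends slowly to zero.

2) At a fixed multiple $\lambda>1$ of this capacity, the least achievable number of wrong bits is $n^{1-1/\lambda+o(1)}$. The same rule attains this exponent.

3) Central control, analog states, and unlimited computation between reads improve neither result.

Three questions remain. First, we have not treated the stricter requirement that every memory be recalled, for which one expects half the capacity above. Second, our proofs use synchronous reads, and we do not know whether an unclocked asynchronous rule can attain (1.1). Third, condition (3.2) comes from the cost of removing a neuron and from the dimension of the integral over its readings. We expect the converse to survive for many more reads, and it would be of interest to find the number of reads at which (1.1) can first be exceeded.
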